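# Optimal and exact rates for Adam without Lipschitz smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adam is used with hyperparameters $\beta_1,\beta_2$ close to one on losses whose gradients need not be Lipschitz continuous. In this setting, the best known stationarity rate for unclipped Adam with a randomly scaled learning rate is $K^{-2/13}$ after $K$ steps. The optimal first-order rate is $K^{-2/7}$, and it has been open whether Adam attains it. We show that the answer depends on the constant $\epsilon$ in the denominator. For every fixed $\epsilon>0$, Adam attains $K^{-2/7}$. For $\epsilon=0$ and $\beta_1=\beta_2$, we prove upper and lower bounds that match up to logarithms: the best dimension-uniform rate is $K^{-2/13}$ under finite variance and $K^{-2/9}$ for bounded stochastic gradients. Taking $1-\beta_2\le(1-\beta_1)^2$ gives $K^{-2/9}$ under finite variance alone, up to a factor logarithmic in $K$ and $1/\epsilon$. We also replace the nonvanishing bounds of Iiduka (2022) by vanishing ones.

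## 1 Introduction

### 1.1 Background

Adam [1] is a standard optimizer for deep neural networks. It can fail for fixed $\beta_1,\beta_2$ [2], but on Lipschitz smooth losses it has convergence guarantees when $\beta_2$ is sufficiently close to one [3]. Later analyses cover generalized smoothness [4, 5] and Hölder smoothness [6].

Iiduka [7] studied Adam for a loss $f$ that is only continuously differentiable. The performance measures there are
$$\mathbb E[\nabla f(\theta_k)^\top(\theta_k-\theta)],\qquad \mathbb E[m_k^\top(\theta_k-\theta)],\tag{1.1}$$
and their averages over $k$, where $m_k$ is the momentum. That analysis assumes bounded iterates, bounded stochastic gradients, and a positive lower bound on the second-moment estimates. For the averages, it also assumes that these estimates are monotone. Its bounds on the first measure are never below $DG$, where $\|\theta_k-\theta\|\le D$ and $\|\nabla f(\theta_k)\|\le G$. They therefore do not imply convergence.

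Stationarity rates in this setting came from online-to-nonconvex conversion [8]. Zhang and Cutkosky [9] multiplied each step by an exponential random variable. They obtained the rate $K^{-2/7}$ for SGD with momentum and showed that it is optimal. The interpretation of Adam as an online learner [10] led to the same rate for clipped or otherwise modified versions of Adam [11, 12]. For Adam itself, the closest result is due to Liu [13]. Pang [14] obtained the same exponents as Liu for a version with a scalar denominator.

**Table 1.** Previous rates with random scaling and noise having a finite $p$-th moment.

| Optimizer | Noise | Upper bound |
|---|---|---|
| SGD with momentum [9], clipped Adam [11] | $p=2$ | $K^{-2/7}$ |
| Clipped scalar Adam [14] | $1<p\le2$ | $K^{-2(p-1)/(5p-3)}$ |
| Adam, $\beta_1=\beta_2$ [13] | $p=2$ | $K^{-2/13}$ |
| Adam, $\beta_1=\beta_2$ [13] | $4/3<p\le2$ | $K^{-2(3p-4)/(19p-12)}$ |

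### 1.2 Motivation

Liu [13, Section 3.1] asks whether Adam, with bias correction and without clipping, can match clipped Adam. We want to answer this question and to identify which hyperparameters determine the rate.

#### 1.2.1 Performance measure

Following [9, 11], we ask that an average of nearby gradients be small. For $\lambda>0$ and $r\in\{1,2\}$, let
$$\mathcal M_r(\theta):=\inf_Y\big\{\|\mathbb E\nabla f(Y)\|_r+\lambda\mathbb E\|Y-\theta\|_2^2\big\},$$
where $Y$ ranges over random vectors. Let $\mathcal M_r^\circ\ge\mathcal M_r$ be the same infimum under the constraint $\mathbb EY=\theta$. With $\bar\theta_k:=\sum_{j\le k}\beta_1^{k-j}\theta_j/\sum_{j\le k}\beta_1^{k-j}$, define
$$\mathcal R_r:=\frac1K\sum_{k=0}^{K-1}\mathbb E\mathcal M_r(\theta_k),\qquad \bar{\mathcal R}_r:=\frac1K\sum_{k=0}^{K-1}\mathbb E\mathcal M_r^\circ(\bar\theta_k).$$
The measure in [9, 14] is $\mathcal M_2^\circ$, and the measure in [13] is $\mathcal M_1^\circ$. All our upper bounds on $\mathcal R_r$ also hold for $\bar{\mathcal R}_r$.

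### 1.3 Our results and contribution

Theorem 3.1 gives vanishing bounds for the averages of (1.1) under fewer assumptions than [7]. Our main results, listed in Table 2, do not require bounded iterates.

**Table 2.** Our rates for Adam with random scaling. Tildes hide logarithms.

| Theorem | Noise | $\epsilon$ | $\beta_2$ | Rate |
|---|---|---|---|---|
| 3.2(i) | $p=2$ | any fixed $\epsilon>0$ | $\beta_2\ge\beta_1$ | $O(K^{-2/7})$ |
| 3.2(ii) | $1<p<2$ | tuned | $\beta_2=\beta_1$ | $O(K^{-2(p-1)/(5p-3)})$ |
| 3.3 | $p=2$ | enters as $\log(1/\epsilon)$ | $1-\beta_2\le(1-\beta_1)^2$ | $\tilde O(K^{-2/9})$ |
| 3.4, 3.5 | $2\le p\le\infty$ | zero or very small | $\beta_2=\beta_1$ | $\tilde\Theta(K^{-2(p-1)/(9p-5)})$ |

Our first contribution is to improve the rates of [13] for the same algorithm. The second is a lower bound valid for every base learning rate and every $\beta_1=\beta_2$. The upper bound in the last row at $p=2$ is Liu's. We show that it is sharp.

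Several ingredients come from earlier work. The random-scaling identity and the use of weighted past iterates to certify stationarity are from [9, 11]. The minimum in Lemma A.2 is modeled on scale-free online learning [15]. Logarithmic potentials for Adam appear in [3], and the treatment of momentum in Theorem 3.1 is in the spirit of [16]. Tuning $\epsilon$ against heavy tails was studied for smooth losses in [17].

Our lower bound uses the rare large gradients of [2]. The idea of letting the resulting uphill motion pay for a long descent appears for smooth losses in [18]. We combine these with a rotating gradient field driven by one fast direction.

Section 2 gives the preliminaries, Section 3 states the theorems, and Section 4 concludes. The proofs are in Appendix A.

## 2 Mathematical preliminaries

### 2.1 Nonconvex optimization

Fix $p\in(1,\infty]$ and let $q:=p/(p-1)$, with $q=1$ for $p=\infty$. We assume the following.

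- **(S1)** $f:\mathbb R^d\to\mathbb R$ is continuously differentiable and $f(\theta_0)-\inf f\le\Delta$.
- **(S2)** The oracle returns $g_k=\mathsf G(\theta_k,\xi_k)$, where the $\xi_k$ are i.i.d. and $\mathbb E\mathsf G(\theta,\xi)=\nabla f(\theta)$.
- **(S3)** $\|\mathsf G_i(\theta,\xi)\|_{L^p}\le\sigma_i$ for all $\theta$ and $i$.

Up to constants, (S3) is equivalent to bounded partial derivatives together with bounded $p$-th noise moments, as in [13]. The oracle may be a mini-batch average. Put
$$\sigma:=\sum_i\sigma_i,\qquad \kappa:=\frac{\sqrt{\lambda d}\,\Delta}{\sigma^{3/2}}.$$
The symbol $\lesssim$ hides an absolute constant. In Theorem 3.2(ii) and its proof, the constant may depend on $p$.

### 2.2 Adam

**Algorithm 1 (Adam [1]).** Given $\alpha>0$, $\beta_1,\beta_2\in(0,1)$, $\epsilon\ge0$, and $m_{-1}=v_{-1}=0$, repeat for $k\ge0$:
$$\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,&\hat m_k&=m_k/(1-\beta_1^{k+1}),\\
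v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2,&\hat v_k&=v_k/(1-\beta_2^{k+1}),\\
\theta_{k+1}&=\theta_k-\alpha s_k\,\hat m_k/(\sqrt{\hat v_k}+\epsilon).
\end{aligned}$$

Operations are coordinatewise, and $0/0:=0$. In Theorem 3.1, $s_k=1$. Elsewhere, as in [13], the $s_k$ are i.i.d. exponential variables of mean one, independent of the $\xi_k$.

We write
$$a:=1-\beta_1,\quad b:=1-\beta_2,\quad \bar a:=a+\frac{\log(eK)}K,\quad \bar b:=b+\frac{\log(eK)}K.$$
Theorems 3.1–3.4 assume (S1)–(S3) and $1/2\le\beta_1\le\beta_2<1$.

## 3 Analysis of Adam for Nonconvex Optimization

### 3.1 Constant learning rate rule

We begin with the algorithm and measures of [7].

**Theorem 3.1.** Let $p=2$ and $s_k=1$. Suppose that $\|\theta_k-\theta\|_\infty\le D$ almost surely for $k\le K$. Then the average over $0\le k<K$ of either quantity in (1.1) is
$$\lesssim\frac{D^2}{\alpha}\Big(\sigma\bar b+\frac{d\epsilon}K\Big)+\frac{\alpha\sigma\bar a}{a^2}+\frac{D\sigma}{aK}.$$

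For fixed $\beta_1$ and $D$, the choices $\beta_2=1-1/K$ and $\alpha=\sqrt{\log(eK)/K}$ give $O(\sqrt{\log K/K})$. This needs neither monotonicity of $\hat v_k$, nor a lower bound on it, nor bounded stochastic gradients.

### 3.2 Randomly scaled learning rate rule

#### 3.2.1 Optimal rate for positive $\epsilon$

**Theorem 3.2.** Let $1<p\le2$, $\varsigma:=(\sum_i\sigma_i^p)^{1/p}$, and $\kappa_2:=\sqrt\lambda\,\Delta/\varsigma^{3/2}\in[1,K]$. Set
$$\rho=(\kappa_2/K)^{2/(2q+3)},\qquad 1-\beta_1=\frac{\rho^q}2,\qquad \alpha=\frac{\epsilon\Delta}{K\rho^2\varsigma^2}.$$

(i) If $p=2$, then for every $\epsilon>0$ and $\beta_2\in[\beta_1,1)$,
$$\mathcal R_2\lesssim\sqrt{1+\varsigma/\epsilon}\;\varsigma\,(\kappa_2/K)^{2/7}.$$

(ii) If $p<2$, $\beta_2=\beta_1$, and $\epsilon=\varsigma a^{1/2-1/p}$, then
$$\mathcal R_2\lesssim\varsigma\,(\kappa_2/K)^{2(p-1)/(5p-3)}.$$

Thus Adam attains the exponents of the clipped methods in Table 1 for every $p\in(1,2]$. The exponents carry over to $\mathcal R_1$, because $\mathcal M_1$ with parameter $\lambda$ is at most $\sqrt d$ times $\mathcal M_2$ with parameter $\lambda/\sqrt d$.

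The factor $\sqrt{1+\varsigma/\epsilon}$ is large for values such as $\epsilon=10^{-8}$. The remaining theorems address that regime.

#### 3.2.2 Advantage of setting $\beta_2$ closer to one than $\beta_1$

**Theorem 3.3.** Let $p=2$, $0<d\epsilon\le\sigma$, $b\le a/2$, and $aK\ge1/2$. With $\Lambda:=\log(eK(1+\sigma/\epsilon))$,
$$\mathcal R_1\lesssim\sqrt{\frac{\sigma\Delta}{\alpha K}}+\sigma\sqrt{\bar a}+\sigma\sqrt\Lambda\Big(b+\frac1K\Big)^{1/4}+\frac{\Lambda\lambda d\alpha^2}{a^2}.$$
In particular, suppose $1\le\kappa\le K$ and put $\rho=(\kappa/K)^{2/9}$. Then $a=\rho^2/2$, $b\le a^2$, and $\alpha=a\sqrt{\sigma\rho/(\lambda d)}$ give $\mathcal R_1\lesssim\Lambda\sigma\rho$.

#### 3.2.3 Exact rate for $\beta_1=\beta_2$

**Theorem 3.4.** Let $2\le p\le\infty$, $\beta_1=\beta_2$, and $0\le d\epsilon\le\sigma$. Then
$$\mathcal R_1\lesssim\sqrt{\frac{\sigma\Delta}{\alpha K}}+\sigma\bar a^{1/(2q)}+\frac{\lambda d\alpha^2}{a^2}.$$
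In particular, suppose $1\le\kappa\le K$ and put $\rho=(\kappa/K)^{2/(4q+5)}$. Then $a=\rho^{2q}/2$ and $\alpha=a\sqrt{\sigma\rho/(\lambda d)}$ give $\mathcal R_1\lesssim\sigma\rho$.

As in [13], the dimension enters this bound only through $\lambda d$ and $d\epsilon$. No bound of that form can be better by more than logarithms.

**Theorem 3.5.** There are absolute constants $c_*,K_0>0$ with the following property. Let $2\le p\le\infty$ and $\Delta,\sigma,\lambda_0>0$. Suppose that
$$\kappa:=\sqrt{\lambda_0}\,\Delta/\sigma^{3/2}\ge1,\qquad K\ge\max\{K_0,\kappa^6\},\qquad 0\le\epsilon_0\le\sigma K^{-2}.$$
For every $\alpha>0$ and every $\beta_1=\beta_2\in(0,1)$, there are $d$, $f$, and an oracle satisfying (S1)–(S3) such that, with $\lambda=\lambda_0/d$ and $\epsilon=\epsilon_0/d$,
$$\mathcal R_1\ge\frac{c_*\sigma}{\log^2K}\Big(\frac\kappa K\Big)^{2/(4q+5)}.$$
If $p=2$, then with probability at least $1/2$ the same lower bound holds for $\mathcal M_1(\bar\theta_k)$ for all $3K/4\le k<K$.

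The last assertion covers the averaged output used in [13]. For $p=2$ and $d\epsilon=\sigma K^{-2}$, Theorems 3.3 and 3.5 separate two choices of hyperparameters. Equal values give at best $K^{-2/13}$, whereas $1-\beta_2\le(1-\beta_1)^2$ gives $K^{-2/9}$, up to logarithms.

## 4 Conclusion and Future Work

With random scaling, Adam attains the optimal exponent $2/7$ without clipping for every fixed $\epsilon>0$. For $\epsilon=0$ and $\beta_1=\beta_2$, its dimension-uniform exponent is exactly $2(p-1)/(9p-5)$ for $2\le p\le\infty$.

The lower bound uses a dimension that may grow with $K$, so better rates in fixed dimension are not excluded. We have not determined whether $2/9$ is sharp for unequal hyperparameters. Removing the random scaling from Section 3.2 also remains open.

## Appendix A

We omit the coordinate index in scalar calculations. Define
$$a_k:=\frac a{1-\beta_1^{k+1}},\quad b_k:=\frac b{1-\beta_2^{k+1}},\quad w_{kj}:=a_k\beta_1^{k-j},\quad S_k:=\sum_{j\le k}\beta_1^{k-j}g_j,$$
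$$h_k:=\sqrt{\hat v_k}+\epsilon,\quad u_k:=\frac{\hat m_k}{h_k},\quad P_k:=h_ku_k^2,\quad \mathcal E:=\frac1K\sum_{k<K}\sum_i\mathbb EP_{k,i}.$$
Then $\sum_{j\le k}w_{kj}=1$, $\hat m_k=a_kS_k$, and $\hat v_k=(1-b_k)\hat v_{k-1}+b_kg_k^2$. The sequence $a_k$ decreases, and
$$\max\Big\{a,\frac1{k+1}\Big\}\le a_k\le a+\frac1{k+1},\qquad 1-a_{k+1}=\frac{\beta_1a_{k+1}}{a_k}.\tag{A.1}$$
In particular, $\sum_{k\le K}a_k\lesssim K\bar a$. The analogous facts hold for $b_k$.

If $1/2\le\beta_1\le\beta_2$, then $a_k/b_k=\sum_{j\le k}\beta_2^j/\sum_{j\le k}\beta_1^j$ is at least one and nondecreasing. Moreover,
$$1-a_{k+1}\ge\tfrac13,\qquad h_{k+1}\ge\sqrt{1-a_{k+1}}\,h_k,\qquad u_k^2\le a_k/b_k.\tag{A.2}$$
The last inequality follows from $\hat m_k^2\le\sum_jw_{kj}g_j^2$.

### A.1 Lemmas

In this subsection, (S1)–(S3) hold and $1/2\le\beta_1\le\beta_2$.

**Lemma A.1.** If $p\ge2$, then $\mathbb E\sum_{k\le K}a_kg_k^2/h_k\lesssim\sigma_iK\bar a$.

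*Proof.* Put $x_k=\sqrt{\hat v_k}$ and $x_{-1}=0$, so that $\mathbb Ex_k\le\sigma_i$. We have
$$b_kg_k^2=x_k^2-(1-b_k)x_{k-1}^2\le2x_k(x_k-x_{k-1}+b_kx_{k-1}).$$
Since $a_k/b_k$ is nondecreasing, summation by parts bounds the sum in the lemma by $2(a_K/b_K)x_K+2\sum_ka_kx_{k-1}$. Finally, $a_K/b_K\le(K+1)a_K\lesssim K\bar a$. ∎

**Lemma A.2.** Let $J_k:=\min\{6a_{k+1}g_{k+1}^2/h_k,\ 2|u_kg_{k+1}|\}$, with $J_k=0$ if $h_k=0$. With random scaling,
$$\frac{K\mathcal E}{12}\le\frac{2\Delta}\alpha+\sum_i\mathbb E\Big[\sum_{k\le K}\frac{a_kg_{k,i}^2}{h_{k,i}}+\sum_{k<K}J_{k,i}\Big].$$

*Proof.* Let $\Phi_k=P_k/a_k$, $u=u_k$, and $g=g_{k+1}$. Suppose $h_k>0$, and put
$$H=\frac{\beta_1h_k}{a_k}=\frac{(1-a_{k+1})h_k}{a_{k+1}},\qquad H'=\frac{h_{k+1}}{a_{k+1}},\qquad t=1-\frac H{H'}.$$
By (A.2), $a_{k+1}/2\le t\le1$. Since $S_{k+1}=Hu+g$,
$$\Phi_{k+1}=(1-t)(Hu^2+2ug)+g^2/H'.$$
Here $Hu^2=\beta_1\Phi_k$ and $tHu^2/2\ge P_k/12$. Also,
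$$-t(Hu^2/2+2ug)\le\min\{2g^2/H,2|ug|\}\le J_k.$$
Hence
$$P_k/12\le\Phi_k-\Phi_{k+1}+2u_kg_{k+1}+a_{k+1}g_{k+1}^2/h_{k+1}+J_k.\tag{A.3}$$
If $h_k=0$, then $S_k=0$ and (A.3) is an equality.

For a Lipschitz $C^1$ function $\varphi$, integration by parts gives $\mathbb E[\varphi(s_k)-\varphi(0)]=\mathbb E\varphi'(s_k)$. Conditionally on the history before $s_k$ is drawn, this yields the identity of [9],
$$\mathbb E_k[f(\theta_{k+1})-f(\theta_k)]=-\alpha\,\mathbb E_k[u_k^\top g_{k+1}].\tag{A.4}$$
Thus $\sum_{k<K}\mathbb E[u_k^\top g_{k+1}]\le\Delta/\alpha$. Sum (A.3) and use $\Phi_0=a_0g_0^2/h_0$. ∎

**Lemma A.3.** Let $n_k:=\sum_jw_{kj}(g_j-\nabla f(\theta_j))$. Both $\mathcal R_r$ and $\bar{\mathcal R}_r$ are at most
$$\frac1K\sum_{k<K}\mathbb E\Big[\|\hat m_k\|_r+\|n_k\|_r+\frac{4\lambda\alpha^2}{a^2}\|u_k\|_2^2\Big].\tag{A.5}$$
For $p\le2$, $\|n_{k,i}\|_{L^p}\le4\sigma_ia_k^{1/q}$. For $p\ge2$, $r=1$, and $d\epsilon\le\sigma$, the quantity (A.5) is
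$$\lesssim\sqrt{\sigma\mathcal E}+\sigma\sqrt{\bar a}+\frac{\lambda\alpha^2}{a^2K}\sum_{k<K}\mathbb E\|u_k\|_2^2.\tag{A.6}$$

*Proof.* Take $Y=\theta_j$ with probability $w_{kj}$. Its mean is $\bar\theta_k$ and its mean gradient is $\hat m_k-n_k$. Its second moment about $\bar\theta_k$ is at most its second moment about $\theta_k$.

Use $\|\theta_k-\theta_j\|_2^2\le(k-j)\sum_{l=j}^{k-1}\|\theta_{l+1}-\theta_l\|_2^2$. The lag $k-j$ is stochastically dominated by a variable $N$ with $\mathbb P(N=n)=a\beta_1^n$. After summing over $k$, the coefficient of $\|\theta_{l+1}-\theta_l\|_2^2$ is therefore at most
$$\sum_{k>l}\mathbb E[N\mathbf 1_{N\ge k-l}]=\mathbb EN^2\le2/a^2.$$
Since $\mathbb Es_l^2=2$, this proves (A.5).

The von Bahr–Esseen inequality [19] states that $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$ for martingale differences and $1\le p\le2$. Together with $\sum_jw_{kj}^p\le a_k^{p-1}$, it gives the bound on $n_k$. For (A.6), use that bound with $p=2$, and apply the Cauchy–Schwarz inequality with $|\hat m_k|=\sqrt{P_kh_k}$ and $\sum_i\mathbb Eh_{k,i}\le2\sigma$. ∎

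### A.2 Proof of Theorem 3.1

By (A.1) and (A.2), $h_k\ge\sqrt{w_{kj}/a_j}\,h_j$ for $j\le k$. Hence
$$P_k\le\sum_jw_{kj}g_j^2/h_k\le\sum_j\beta_1^{(k-j)/2}a_jg_j^2/h_j.$$
Lemma A.1 then gives $\sum_{k<K}\mathbb EP_k\lesssim\sigma_iK\bar a/a$.

Let $x_k=\theta_{k,i}-\theta_i$ and $\tilde h_k=(a/a_k)h_k$. Then
$$m_kx_k\le\frac{\tilde h_k}{2\alpha}(x_k^2-x_{k+1}^2)+\frac\alpha2P_k,\qquad(\tilde h_{k-1}-\tilde h_k)_+\le b_k\sqrt{\hat v_{k-1}}.$$
Summation by parts gives
$$\sum_{k<K}m_kx_k\le\frac{D^2}{2\alpha}\Big(h_{K-1}+\sum_{1\le k<K}b_k\sqrt{\hat v_{k-1}}\Big)+\frac\alpha2\sum_{k<K}P_k.$$
Taking expectations and summing over $i$ proves the bound for the second measure.

For the first measure, $g_k=S_k-\beta_1S_{k-1}$ implies
$$\sum_{k<K}g_kx_k=\sum_{k<K}m_kx_k+\beta_1\alpha\sum_{k<K}\frac{P_k}{a_k}+\beta_1S_{K-1}x_K.$$
Use $a_k\ge a$, $\mathbb E|S_{K-1}|\le\sigma_i/a$, and (S2). ∎

### A.3 Proof of Theorem 3.2

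Since $a\ge K^{-2q/(2q+3)}/2$, we have $\bar a\lesssim a$. Put $\mathcal E_0:=\rho^2\varsigma^2/\epsilon=\Delta/(\alpha K)$. We first show that $\mathcal E\lesssim\mathcal E_0$.

In case (i), this follows from Lemma A.2 and $h_k\ge\epsilon$. In that case, also $\mathbb E\max_ih_{k,i}\le\epsilon+\varsigma$.

In case (ii), put $\tau_k=\epsilon/\sqrt{a_k}$, and note that $h_k\ge\max\{\epsilon,\sqrt{a_k}|g_k|\}$. Considering $|g_k|\le\tau_k$ and $|g_k|>\tau_k$ separately gives
$$\frac{a_kg_k^2}{h_k}+J_{k-1}\le(7\sqrt{a_k}+2|u_{k-1}|)\,|g_k|^p\tau_k^{1-p},$$
where $J_{-1}=u_{-1}=0$. Let
$$T_k=\varsigma^p\tau_k^{1-p}=\varsigma a^{1/q}(a_k/a)^{(p-1)/2}.$$
The conditional expectation of the sum over coordinates is at most
$$7\sqrt{a_k}\,T_k+\frac{24T_k^2}\epsilon+\frac\epsilon{24}\|u_{k-1}\|_2^2\le31\,\mathcal E_0\frac{a_k}a+\frac1{24}\sum_iP_{k-1,i}.$$
The last term can be absorbed into the left side of Lemma A.2, which is finite because $P_k\le|\hat m_k|$. Thus $\mathcal E\lesssim\mathcal E_0$. Also, $\sum_jw_{kj}^{p/2}\le2a_k^{p/2-1}$, so
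$$\mathbb E\max_ih_{k,i}\le\epsilon+\Big(\sum_i\mathbb E\hat v_{k,i}^{p/2}\Big)^{1/p}\le\epsilon+2\varsigma a^{1/2-1/p}=3\epsilon.$$

In both cases, we now apply (A.5) with
$$\|\hat m_k\|_2^2\le\max_ih_{k,i}\sum_iP_{k,i},\qquad\|u_k\|_2^2\le\frac1\epsilon\sum_iP_{k,i},\qquad\mathbb E\|n_k\|_2\le4\varsigma a_k^{1/q}.$$
By the Cauchy–Schwarz inequality, the first term of (A.5) satisfies the asserted bound. The second term is $\lesssim\varsigma\rho$. The third is
$$\lesssim\frac{\lambda\alpha^2\mathcal E_0}{a^2\epsilon}=4\varsigma(\kappa_2/K)^2\rho^{-2q-2}=4\varsigma\rho.\qquad∎$$

### A.4 Proof of Theorem 3.3

Let $W_k=\hat v_k+\epsilon^2$, $x_k=b_kg_k^2/W_k$, and $\hat b=b+1/K$. For $k\ge1$, we have $1-x_k\ge(1-b_k)W_{k-1}/W_k$. Hence $x_k\le\log(W_k/W_{k-1})+3b_k$, and Jensen's inequality gives
$$\sum_{k\le K}\mathbb Ex_k\lesssim\Lambda K\hat b.$$
Since $W_k\ge(b_k/b_j)\beta_2^{k-j}W_j$,
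$$u_k^2\le\frac{a_k}{b_k}\sum_{j\le k}(\beta_1/\beta_2)^{k-j}x_j.$$
Now $a_k/b_k\le a_K/b_K\lesssim a/\hat b$ and $1-\beta_1/\beta_2\ge a/2$. Therefore $\sum_{k<K}\mathbb Eu_k^2\lesssim\Lambda K$.

If $x_{k+1}\le1/2$, then $W_{k+1}\le2W_k$ and $h_{k+1}\le2h_k$. In that case $J_k\le12a_{k+1}g_{k+1}^2/h_{k+1}$, and Lemma A.1 applies. Otherwise, $J_k\le2|u_kg_{k+1}|\sqrt{2x_{k+1}}$. The expected sum of the latter terms is
$$\lesssim\Big(\sigma_i^2\sum_k\mathbb Eu_k^2\Big)^{1/2}\Big(\sum_k\mathbb Ex_k\Big)^{1/2}\lesssim\sigma_i\Lambda K\sqrt{\hat b}.$$
Lemma A.2 gives $\mathcal E\lesssim\Delta/(\alpha K)+\sigma\bar a+\sigma\Lambda\sqrt{\hat b}$, and (A.6) proves the first assertion. The second follows by substitution, since $\bar a\lesssim a$ and $1/K\le\rho^4$. ∎

### A.5 Proof of Theorem 3.4

Write $\beta=\beta_1=\beta_2$. Then $|u_k|\le1$, and $V_k:=\hat v_k/a_k$ satisfies $V_{k+1}=\beta V_k+g_{k+1}^2$.

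If $g_{k+1}^2\le\beta V_k$, then $h_{k+1}\le\sqrt2h_k$, so $J_k\le9a_{k+1}g_{k+1}^2/h_{k+1}$. Lemma A.1 controls these terms.

At the other steps, use $J_k\le2|g_{k+1}|$. Put $\tau=\sigma_i\bar a^{-1/p}$ and $\psi(V)=\min\{\sqrt V,2\tau\}$. If $\beta V_k<g_{k+1}^2\le\tau^2$, then
$$(\sqrt2-1)|g_{k+1}|\le\psi(V_{k+1})-\psi(\beta V_k).$$
The right side is nonnegative at every step. Its sum over $k<K$ is at most $2\tau(1+aK)$, because $\psi(\beta V)\ge\beta\psi(V)$. Finally, (S3) gives $\mathbb E[|g_{k+1}|\mathbf 1_{|g_{k+1}|>\tau}]\le\sigma_i\bar a^{1/q}$.

Consequently, Lemma A.2 gives $\mathcal E\lesssim\Delta/(\alpha K)+\sigma\bar a^{1/q}$, and (A.6) proves the first assertion. The second follows by substitution, since $a\ge K^{-8/13}/2$ implies $\bar a\lesssim a$. ∎

### A.6 Proof of Theorem 3.5

Let $\beta=\beta_1=\beta_2$, $\theta_0=0$, and $\rho=(\kappa/K)^{2/(4q+5)}$. By rescaling $f$ and $\theta$, and correspondingly $\alpha,\epsilon,\lambda$, we may assume $\sigma=4$ and $\lambda_0=\rho$. Then
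$$\Delta\ge8,\qquad\Delta/K=8\rho^{2q+2},\qquad K^{-2/9}\le\rho\le K^{-5/39}.$$
Put
$$L=\log K,\qquad A=\rho/L^2,\qquad\hat a=a+1/K,\qquad\pi=\hat a/L^2.$$
It suffices to prove lower bounds of order $A$. All $o(\cdot)$ terms refer to $K\to\infty$, uniformly in the other parameters. Note that $L^CA=o(1)$ for every fixed $C$. By (A.1),
$$\hat a/2\le a_k\le8\hat a\qquad(K/8\le k<K).\tag{A.7}$$

#### Step 1: A coordinate that moves uphill

Let $\zeta$ equal $\pi^{-1/p}/2$ with probability $\pi$ (a spike), and $-\pi^{1/q}/4$ otherwise. Then $\|\zeta\|_{L^p}\le1$ and
$$\eta_0:=\mathbb E\zeta\in[\pi^{1/q}/4,\ \pi^{1/q}/2].$$
Feed independent copies of $\zeta$ to scalar Adam with denominator constant $\epsilon_0/4$, and let $r_k:=-\mathbb Eu_k$. We claim that $r_k\ge1/2$ for $k<K$.

If $\varpi$ is the total weight $w_{kj}$ of the spikes, then
$$u_k=\frac{\varpi-(1-\varpi)\pi/2}{\sqrt{\varpi+(1-\varpi)\pi^2/4}+\pi^{1/p}\epsilon_0/2}.$$
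Let $N=\lceil3a^{-1}\log(1/\pi)\rceil$. A spike occurs in the last $N$ steps with probability at most $\pi\min\{N,K\}\lesssim1/L$. If none occurs, then $\varpi\le\beta^N\le\pi^3$, and $u_k=-1+o(1)$ because $\epsilon_0=o(\pi)$. Since always $|u_k|\le1$, the claim follows.

#### Step 2: Reduction to a four-dimensional system

Let $U(y,z)$ be a $C^1$ function on $\mathbb R^2\times\mathbb R$ with $U(0)=0$, $|\partial_jU|\le1$, and $|\nabla_yU|\lesssim A$. Put $F(y,z,x)=U(y,z)+\eta_0x$.

Given $\mu_1,\mu_2,\mu_3\in(0,1]$, the *ideal trajectory* $(y_k,z_k,x_k)$ starts at zero. At step $k$, its $j$-th coordinate ($j\le3$) changes by
$$-\frac{\alpha s_k}{\mu_j}\sum_{l\le k}w_{kl}\,\partial_jU(y_l,z_l),$$
and $x_{k+1}=x_k+\alpha s_kr_k$.

Call a point *steep* if $F>-\Delta/4$ there and some unit vector $e\in\mathbb R^2$ satisfies $e^\top\nabla_yU\ge A/2$ throughout the cube of half-width $1/4$ around it.

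**Lemma A.4.** Suppose that the following hold with probability $1-o(1)$.

(a) For $k<K$, the ideal points satisfy $F>-\Delta/4$ and $|\partial_jU|<\mu_j-\epsilon_0/4$.

(b) For $3K/4\le k<K$, the $k$-th ideal point and the $w_{k\cdot}$-average of the ideal points are steep.

Then there is an admissible instance on which, with probability at least $1/2$, both $\mathcal M_1(\theta_k)$ and $\mathcal M_1(\bar\theta_k)$ are at least $A/2$ for all $3K/4\le k<K$.

*Proof.* Let $d=4n$, and let $\Pi\theta\in\mathbb R^4$ list the means of four blocks of $n$ coordinates. Choose $\varphi\in C^1$ with $0\le\varphi'\le1$, $\varphi\ge-\Delta$, and $\varphi(t)=t$ for $t\ge-\Delta/2$. Set $f(\theta)=\varphi(F(\Pi\theta))$.

The oracle has independent coordinates. In block $j\le3$, put $t_j=\varphi'(F)\partial_jU$ and $\mu_j'=\mu_j-\epsilon_0/4$. If $|t_j|\le\mu_j'$, each coordinate equals $\pm\mu_j'/n$ with mean $t_j/n$. Otherwise it equals $t_j/n$. In block four, each coordinate is a copy of $\varphi'(F)\zeta/n$. Thus (S1)–(S3) hold with $\sigma_i=1/n$.

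Condition on a sequence $(s_k)$ for which (a) and (b) hold. As long as the first alternative is used, every denominator in block $j\le3$ is exactly $\mu_j/n$. The block sum of the oracle has conditional mean $t_j$ and variance at most $1/n$. As long as $\varphi'=1$, the directions $u_{k,i}$ in block four are independent, bounded by one, and have mean $-r_k$.

Chebyshev's inequality, continuity of $\nabla U$, and induction on $k$ now show that $\Pi\theta_k$ converges in probability to the ideal point as $n\to\infty$. For large $n$, with unconditional probability at least $1/2$, conditions (a) and (b) hold and all these errors are below $1/8$ in the maximum norm.

On that event, let $\theta$ be one of the points in the conclusion, and let $Y$ be any random vector. Put $t=\mathbb P(\|\Pi Y-\Pi\theta\|_\infty>1/8)$. Steepness and $|\nabla_yU|\lesssim A$ give
$$\|\mathbb E\nabla f(Y)\|_1\ge e^\top\mathbb E[(\varphi'(F)\nabla_yU)(\Pi Y)]\ge A/2-CAt.$$
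Also, $\lambda\mathbb E\|Y-\theta\|_2^2\ge\rho t/256$. Since $A=o(\rho)$, the sum is at least $A/2$. ∎

#### Step 3: A linear instance

Suppose that $A^2\le\eta_0/2$ or $\alpha\le L^3\rho^{2q}$. Take $U=Ay_1$ and $\mu_j=1$. At step $k$, $F$ changes by at least $\alpha s_k(\eta_0/2-A^2)$. This is nonnegative in the first case, and $\alpha A^2=o(\Delta/K)$ in the second. Since $F$ is linear and $\sum_{k<K}s_k\le2K$ with probability $1-o(1)$, Lemma A.4 applies.

If neither condition holds, then
$$\hat a\le64L^2A^{2q},\qquad\hat a/\alpha\le64L^{-5}.\tag{A.8}$$
We assume (A.8) from now on.

#### Step 4: A rotating instance

Suppose that $p=2$ or $\alpha\le L^2A$. Put $\alpha'=\min\{\alpha,\sqrt{\hat a}\}$, $\ell=\alpha/\alpha'$, and
$$\omega=\frac{\alpha'}4,\quad\nu=\frac\omega{L^2},\quad c=\alpha'\hat a,\quad\gamma=\frac{\nu^2}c,\quad B=\frac A\gamma,\quad\eta=LAB.$$
Thus $B=16L^4A\hat a/\alpha'$. By (A.8),
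$$\hat a=o(\nu),\quad\nu\le\frac{\sqrt{\hat a}}{L^2},\quad B=o(1),\quad\epsilon_0=o(\eta),\quad\omega K\to\infty,\quad\eta\omega=4L^5A^2\hat a.\tag{A.9}$$

Identify $y\in\mathbb R^2$ with a complex number, with conjugate $y^*$. Choose $C^1$ functions as follows.

- $H\ge0$ satisfies $H(y)=\gamma|y|^2/2$ for $|y|\le B/8$, and $|\nabla H|\le A/8$ everywhere.
- $\psi$ is a fixed cutoff equal to one for $|y|\le1$ and zero for $|y|\ge2$.
- $\chi$ is a fixed cutoff equal to zero on $(-\infty,0]$ and one on $[1,\infty)$.

Both cutoffs take values in $[0,1]$. With $z_*=\omega K/4$ and $\delta=\omega/L$, define
$$U^\circ(y,z)=H(y)+A\operatorname{Re}(y^*e^{\mathrm iz})\,\psi(y)\,\chi\Big(\frac{z-z_*}{\sqrt{|y|^2+\delta^2}}\Big)-\eta z.$$
The gradient of the factor containing $\chi$ is $O((|y|^2+\delta^2)^{-1/2})$. Hence $|\nabla_yU^\circ|\lesssim A$ and $|\partial_zU^\circ|=o(1)$.

We take $U(y,z)=\ell U^\circ(y/\ell,z/\ell)$ and $\mu=(1,1,4\eta)$. The ideal $(y,z)$-trajectory for $U$ is $\ell$ times that for $U^\circ$ with learning rate $\alpha'$. In this step, $(y_k,z_k)$ denotes the latter.

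*The recursion.* Let $T$ be the first time that $z_k>z_*$. Up to time $T$, we have $y_k=0$ and $z_k=\omega\sum_{j<k}s_j$. The overshoot $z_T-z_*$ is exponential with mean $\omega$. Thus, with probability $1-o(1)$, $K/8\le T\le K/3$ and $z_T-z_*\ge\delta$. Condition on such a history.

From time $T$ on, temporarily replace $U^\circ$ by $\gamma|y|^2/2+A\operatorname{Re}(y^*e^{\mathrm iz})-\eta z$. Let $S_k$ be the discounted sum of the $y$-gradients, and let $c_k=\alpha'a_k\in[c/2,8c]$. Then $y_T=0$, $S_T=Ae^{\mathrm iz_T}$, and
$$y_{k+1}=y_k-c_ks_kS_k,\qquad S_{k+1}=\beta S_k+\gamma y_{k+1}+Ae^{\mathrm iz_{k+1}}.$$
The $z$-derivative of the potential is $-\eta-A\operatorname{Im}(y^*e^{\mathrm iz})$, while
$$\operatorname{Im}(y_{k+1}^*S_{k+1})=\beta\operatorname{Im}(y_k^*S_k)+A\operatorname{Im}(y_{k+1}^*e^{\mathrm iz_{k+1}}).$$
Consequently,
$$z_{k+1}=z_k+s_k\omega_k,\qquad\omega_k=\omega\big(1+a_k\operatorname{Im}(y_k^*S_k)/\eta\big).$$

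Write $X_k=(y_k,S_k)$ and $\|(y,S)\|^2=|y|^2+(c/\gamma)|S|^2$. Let $T'$ be the first $k\ge T$ with $\|X_k\|>B/8$. For $T\le k<\min\{T',K\}$,
$$|S_k|\le A/\nu,\qquad|\omega_k-\omega|\lesssim\frac{\omega\hat a}{L\nu}=o(\omega).\tag{A.10}$$
We show that $T'\ge K$ with probability $1-o(1)$.

*Decay of the homogeneous system.* Define
$$\mathsf M_k=\begin{pmatrix}1&-c_k\\\gamma&\beta-\gamma c_k\end{pmatrix},\qquad Q_k(y,S)=\gamma|y|^2-(a+\gamma c_k)\operatorname{Re}(y^*S)+c_k|S|^2.$$
For real $X$, $Q_k(X)=\det[X,\mathsf M_kX]$. Since $\det\mathsf M_k=\beta$, we have $Q_k(\mathsf M_kX)=\beta Q_k(X)$ for real, and hence for complex, $X$.

Because $a+\gamma c_k=o(\nu)$, we have $Q_k\asymp\gamma\|\cdot\|^2$ and $Q_{k+1}\le(1+C(c_k-c_{k+1})/c)Q_k$. The sequence $c_k$ is monotone, so
$$\|\mathsf M_{k-1}\cdots\mathsf M_j\|\lesssim\beta^{(k-j)/2},\qquad\sum_{j<K}\beta^{j/2}\lesssim1/\hat a.\tag{A.11}$$

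*Removing the forced oscillation.* Let $\phi(t)=\mathbb Ee^{\mathrm its_k}=(1-\mathrm it)^{-1}$ and $\phi_0=\phi(\omega)$. Set
$$Z_k=\frac{A\phi_0}{\phi_0-\beta-\mathrm i\gamma c_k/\omega},\qquad\Gamma_k=\Big(\frac{\mathrm ic_kZ_k}{\omega\phi_0},\ Z_k\Big).$$
Substitution shows that $\mathsf M_k\Gamma_k=\phi_0(\Gamma_k-(0,A))$. The denominator of $Z_k$ has imaginary part at least $\omega/2$. This bound and differentiation with respect to $c_k$ give
$$\|(0,A)\|+\max_k\|\Gamma_k\|+\sum_k\|\Gamma_{k+1}-\Gamma_k\|\lesssim B\nu/\omega=B/L^2.\tag{A.12}$$
The remainder $\Xi_k=X_k-\Gamma_ke^{\mathrm iz_k}$ satisfies
$$\begin{aligned}\Xi_{k+1}={}&\mathsf M_k\Xi_k+(\Gamma_k-\Gamma_{k+1})e^{\mathrm iz_{k+1}}\\&+((0,A)-\Gamma_k)e^{\mathrm iz_k}\big(\phi(\omega_k)-\phi_0\big)\\&+((0,A)-\Gamma_k)e^{\mathrm iz_k}\big(e^{\mathrm i\omega_ks_k}-\phi(\omega_k)\big)-c_k(s_k-1)S_k\,(1,\gamma).\end{aligned}$$

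Expand this recursion using (A.11). By (A.12), the initial value and the terms $\Gamma_k-\Gamma_{k+1}$ contribute $O(B/L^2)$. Before $T'$, the second line has norm $O(B\hat a/L)$ by (A.10), so it contributes $O(B/L)$. The third line, multiplied by $\mathbf 1_{k<T'}$, is a martingale difference of norm $O(B\nu(1+s_k))$.

Suppose real martingale differences satisfy $|d_j|\le t_j(1+s_j)$ with deterministic $t_j$, and put $t^2=\sum t_j^2$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives $\mathbb E\exp(\pm\sum d_j/(4t))\lesssim1$. Hence $|\sum d_j|\lesssim tL$ except with probability $O(K^{-2})$.

Apply this to each real component of the expansion at each terminal time. By (A.11) and (A.9), $t\lesssim B\nu/\sqrt{\hat a}\le B/L^2$. A union bound gives, with probability $1-o(1)$,
$$\|X_k\|\lesssim B/L\qquad(T\le k\le\min\{T',K-1\}).$$
Therefore $T'\ge K$.

*Verifying Lemma A.4.* On this event, $|y_{k+1}-y_k|\lesssim B\nu s_k$, which is less than $z_{k+1}-z_k$. Thus $\sqrt{|y_k|^2+\delta^2}\le z_k-z_*$ and $|y_k|\le B/8$ for $T\le k<K$. The temporary replacement of $U^\circ$ therefore did not change the trajectory. Along it, $|\partial_zU^\circ|\le2\eta$, so the derivative conditions in (a) hold.

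With probability $1-o(1)$, $\max_{k\le K}|\sum_{j<k}s_j-k|=o(K)$. Both $z_j$ and $w_{kj}$ increase with $j$, so the weighted average of the $z_j$ is at least their uniform average. For $k\ge3K/4$, both $z_k$ and this average are thus at least $(3/8-o(1))\omega K>z_*+2$. On the corresponding cubes both cutoffs equal one. The direction $e=e^{\mathrm iz}$, with $z$ taken at the center, gives
$$e^\top\nabla_yU\ge A\cos(1/4)-A/8\ge A/2.$$

It remains to bound $F$. At ideal points and their averages, $U^\circ\ge-2\eta z$. Moreover, $z\le2\omega t$ and $x\ge\alpha t/2$, where $t\le2K$ is $\sum_{j<k}s_j$ or its weighted average. Hence
$$F\ge t(\alpha\eta_0/2-16\Omega),\qquad\Omega:=L^5A^2\hat a\ell.$$
It suffices to show that $\Omega=o(\alpha\eta_0)$ or $\Omega=o(\Delta/K)$. Note that $L^7A^{2q+2}=o(\Delta/K)$.

- If $\ell=1$, then $\Omega\lesssim L^7A^{2q+2}$ by (A.8).
- If $\ell>1$, then $\Omega=L^5A^2\alpha\sqrt{\hat a}$ and $\Omega/(\alpha\eta_0)\lesssim L^7A^2\hat a^{1/2-1/q}$. This is $o(1)$ for $p=2$. It is also $o(1)$ if $\hat a\ge A^{4q-2}$, since it is then $\lesssim L^7A^{2q+2/q-3}\le L^7A$.
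- In the remaining case, $\ell>1$, $\hat a<A^{4q-2}$, and $\alpha\le L^2A$. Then $\Omega\le L^7A^{2q+2}$.

Thus Lemma A.4 applies. Steps 3 and 4 cover all parameters when $p=2$, which proves the last assertion of the theorem.

#### Step 5: Large learning rates

Finally, suppose that $p>2$ and $\alpha>L^2A$. Take $d=1$. Let $f(y)=Ay^2$ for $|y|\le1/2$ and $f(y)=A(|y|-1/4)$ otherwise. As in the proof of Lemma A.4, $\mathcal M_1(y)\ge A/2$ for $|y|\ge1$.

Let the oracle return $\pm(1-\epsilon)$ with mean $f'(y)$. Then $h_k=1$ and $y_{k+1}=y_k-\alpha a_ks_kS_k$. Put $W_k=S_k^2+2\beta f(y_k)/(\alpha a_k)$. We have
$$\begin{aligned}W_{k+1}-W_k={}&g_{k+1}^2-(1-\beta^2)S_k^2+\frac{2\beta^{k+2}f(y_{k+1})}\alpha\\&+2\beta\Big[S_kg_{k+1}+\frac{f(y_{k+1})-f(y_k)}{\alpha a_k}\Big].\end{aligned}$$
The bracket has conditional mean zero by (A.4), and its modulus is at most $|S_k|(1+As_k)$. The third term lies between zero and $a_kW_k+2As_k|S_k|$. Thus, for $K/8\le k<K$,
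$$\mathbb E_k[W_{k+1}-W_k]\ge\tfrac12-2aW_k,\qquad\mathbb E_k(W_{k+1}-W_k)^2\lesssim1+W_k+\hat a^2W_k^2.$$

Set $x_k=64\hat aW_k$. For $x,x'\ge0$,
$$\frac1{1+x'}-\frac1{1+x}\le\frac{-(x'-x)+(x'-x)^2}{(1+x)^2}.$$
Since $\hat a=o(1)$, it follows that
$$\mathbb E_k\frac1{1+x_{k+1}}-\frac1{1+x_k}\le64\hat a\Big(-\frac14+C\min\{x_k,1\}\Big).$$
Sum over $K/4\le k<K/2$ and use $\hat aK\ge1$. This gives $\sum_k\mathbb E\min\{x_k,1\}\gtrsim K$. Hence, for an absolute constant $c_0>0$,
$$\sum_{K/4\le k<K/2}\mathbb P(x_k\ge c_0)\gtrsim K.\tag{A.13}$$

If $x_k\ge c_0$, then either $|y_k|\gtrsim\alpha/A>L^2$ or $|S_k|\gtrsim\hat a^{-1/2}$. Consider the second case, and let $N=\lfloor(L^{3/2}A\sqrt{\hat a})^{-1}\rfloor$. By (A.8), $N\to\infty$ and $N\hat a=o(1)$. We have
$$\beta^{-j}S_{k+j}-S_k=\sum_{l=1}^j\beta^{-l}g_{k+l}.$$
By Doob's inequality, the maximum of this sum over $j\le N$ has conditional $L^2$ norm $O(AN+\sqrt N)=o(\hat a^{-1/2})$. With conditional probability $1-o(1)$, all these $S_{k+j}$ therefore have the same sign and modulus at least $|S_k|/2$, and $\sum_{j<N}s_{k+j}\ge N/2$. On that event, (A.7) gives
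$$|y_{k+N}-y_k|\gtrsim\alpha\sqrt{\hat a}\,N\gtrsim\sqrt L.$$

Combining the two cases,
$$\mathbb P(|y_k|\ge1)+\mathbb P(|y_{k+N}|\ge1)\ge\tfrac12\mathbb P(x_k\ge c_0).$$
Since $N=o(K)$, (A.13) yields $\mathcal R_1\gtrsim A$. ∎
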